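# LoRA Entry by Entry: A Short Proof of the Convergence Rates of LoRA and SDS-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Baik, and Lee showed that, for a $\beta$-smooth loss satisfying the $\mu$-Polyak–Łojasiewicz (PL) condition, a first-order step of Low-Rank Adaptation (LoRA) contracts the loss gap by a factor $1-\mu\alpha/(2\beta\kappa^4)$, and a step of their method SDS-LoRA contracts it by $1-\mu\alpha/(2\beta)$. Here $\kappa$ is the condition number of the low-rank factors, and $\alpha$ measures how much of the gradient their subspaces capture. We prove both rates with one chain of four inequalities. In the singular bases of the factors, each method is gradient descent with a separate step size for each matrix entry, so no matrix-norm estimate or step-size optimization is needed. The proof keeps the original assumptions, learning rates, and constants. With a larger learning rate it also improves $\kappa^4$ to $\kappa^2$, which is optimal for a one-step guarantee.

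## 1 Introduction

Large pretrained models are often adapted to new tasks with LoRA [4], which freezes a weight matrix and trains a low-rank correction $BA$. The gradient reaches each factor through the other, so it is scaled by the other factor's singular values. Oh et al. [8] call this effect anisotropic gradient scaling and remove it with a new parameterization, SDS-LoRA. Their main theorem [8, Theorem 3.2] gives linear convergence rates for both methods, and only the rate for LoRA depends on $\kappa$.

Their proof bounds the linear and quadratic terms of the smoothness inequality in two separate lemmas and then optimizes the learning rate. Each of these three stages is carried out once per method.

We observe that the two terms can be compared directly. In suitable orthonormal coordinates, an entry with gradient $g$ moves by $-hg$, where $h$ depends on the entry. Its contribution to the guaranteed decrease of the loss is

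$$\Big(h-\frac{\beta}{2}h^2\Big)g^2\;\ge\;\frac h2\,g^2\qquad\text{whenever } 0\le h\le \frac1\beta .$$

Summing over the entries and applying the PL condition proves the theorem.

Our contributions are the following:

- We prove both rates of [8, Theorem 3.2] by one scalar argument, which also replaces $\kappa^4$ by $\kappa^2$ (Theorem 3.2). The whole proof consists of Equations (3)–(5) and Appendix B.
- We use the same coordinates to shorten the proof of the companion result on uniform singular values [8, Theorem 3.1] and to compute its worst-case ratio exactly (Theorem 3.1).
- We show that the exponent $2$ is optimal and that the first-order idealization made in [8] cannot simply be removed (Propositions 3.3 and 3.4).

## 2 Related Work

**Convergence under the PL Condition.** Combining the smoothness inequality with gradient dominance is due to Polyak [10], and we follow the presentation of Karimi et al. [5]. Xu et al. [11] apply this scheme to two-layer linear networks, with local constants given by the extreme singular values of the map that backpropagates the gradient. They assume that the width is at least the smaller dimension of the weight matrix, which excludes the low-rank regime. Mu and Klabjan [7] prove a descent lemma for exact LoRA steps, with learning rates that depend on the parameter and gradient norms.

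**Singular Bases of Factorized Models.** The diagonalization we use is known. Arora et al. [1] show that balanced linear networks precondition the gradient by an operator whose eigenvectors are outer products of singular vectors. For two factors, balanced or not, this is the eigendecomposition of a Kronecker sum [3, Section 4.4]. Castin et al. [2] find the same sums of squared singular values in the Hessian at a minimizer of matrix factorization. A quadratic dependence on the singular values is thus already visible in [2, 11], in other settings.

**Single-Factor Updates.** Olikier et al. [9] analyze steps on one greedily chosen factor, in both a balanced and an orthonormalized form. Malinovsky et al. [6] obtain PL rates when one factor is drawn at random and the other is trained. Neither result concerns the simultaneous update studied in [8].

Our contribution is to combine the known diagonalization with Polyak's argument, so that both lemmas of [8] become unnecessary. We use none of the cited results as a black box.

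## 3 Proposed Analysis

### 3.1 Preliminaries

Let $W_0\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and $s>0$, and let $A\in\mathbb R^{r\times d_{\rm in}}$ and $B\in\mathbb R^{d_{\rm out}\times r}$ have rank $r$. The columns of $Q_A$ and $Q_B$ are orthonormal bases of the row space of $A$ and the column space of $B$. Each method has an effective weight $W$ and a pair $(X,Y)$ through which the gradient passes:

| Method | $W$ | $(X,Y)$ |
|---|---|---|
| LoRA | $W_0+sBA$ | $(B,\,A)$ |
| SDS-LoRA | $W_0+s(Q_BA+BQ_A^\top)$ | $(Q_B,\,Q_A^\top)$ |

SDS-LoRA does not differentiate through $Q_A$ or $Q_B$. With $G=\nabla\mathcal L(W_t)$ and learning rate $\eta$, both methods therefore take the steps $\Delta A=-\eta sX^\top G$ and $\Delta B=-\eta sGY^\top$. The update analyzed in [8] is

$$W_{t+1}=W_t+s(X\Delta A+\Delta B\,Y)=W_t-\eta\tilde G,\qquad \tilde G=s^2\big(XX^\top G+GY^\top Y\big).\tag{1}$$

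For LoRA, it omits the second-order term $s\Delta B\Delta A$ [8, proof of Lemma B.6]. For SDS-LoRA, it neglects the change of $Q_A$ and $Q_B$ [8, Assumption B.3]. We analyze the same update and return to the omitted terms in Section 3.4.

Let $P_B$ and $P_A$ be the orthogonal projections onto the column space of $B$ and the row space of $A$. The alignment $\alpha\in[0,2]$ is defined by

$$\|P_BG\|_F^2+\|GP_A\|_F^2=\alpha\|G\|_F^2.\tag{2}$$

Let $m$ and $M$ be the smallest and largest of the $2r$ singular values of $X$ and $Y$. For LoRA, $\kappa=M/m$ is the condition number used in [8]. For SDS-LoRA, $m=M=1$.

### 3.2 Anisotropic Gradient Scaling as Entrywise Step Sizes

Extend the left singular vectors $u_1,\dots,u_r$ of $X$ and the right singular vectors $v_1,\dots,v_r$ of $Y$ to orthonormal bases. Then $XX^\top u_i=b_iu_i$ and $Y^\top Yv_j=a_jv_j$, where $b_1\ge\dots\ge b_r$ and $a_1\ge\dots\ge a_r$ are the squared singular values and all later $b_i,a_j$ are zero.

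The matrices $u_iv_j^\top$ form an orthonormal basis for the Frobenius inner product. In this basis $G$ has coordinates $g_{ij}=u_i^\top Gv_j$, and Equation (1) gives

$$u_i^\top\tilde Gv_j=s^2(b_i+a_j)\,g_{ij}.\tag{3}$$

**Both methods are therefore gradient descent with step size $\eta s^2(b_i+a_j)$ on entry $(i,j)$.**

Let $n_{ij}\in\{0,1,2\}$ count how many of the two indices $i,j$ are at most $r$. By the definition of $m$ and $M$,

$$m^2n_{ij}\le b_i+a_j\le 2M^2.\tag{4}$$

In these coordinates $P_B$ keeps the first $r$ rows and $P_A$ keeps the first $r$ columns, so Equation (2) reads

$$\sum_{i,j}n_{ij}\,g_{ij}^2=\alpha\|G\|_F^2.\tag{5}$$

We first apply these coordinates to the approximation criterion of [8] for LoRA. Put $U=[u_1\cdots u_r]$, $V=[v_1\cdots v_r]$, $E_A=\sum_j a_j$, and $E_B=\sum_i b_i$. The criterion compares

$$J=s^{-2}\langle G,\tilde G\rangle_F\qquad\text{with}\qquad J^\star=E_A\|GV\|_2^2+E_B\|U^\top G\|_2^2,$$

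where $\|\cdot\|_2$ is the spectral norm. Let $\omega$ be the infimum of $J/J^\star$ over all $G$ with $J^\star>0$.

**Theorem 3.1.** *Fix the two subspaces and the energies $E_A,E_B>0$. Then $\omega\le 1/r$, with equality if and only if $a_j=E_A/r$ and $b_i=E_B/r$ for all $i,j\le r$. Moreover, if $r<\min(d_{\rm in},d_{\rm out})$, then $\omega=\min(a_r/E_A,\;b_r/E_B)$.*

The proof is in Appendix A. The first assertion is [8, Theorem 3.1]. The second shows that one badly conditioned factor is enough to make the ratio small.

### 3.3 Convergence Analysis

Write $\mathcal L_t=\mathcal L(W_t)$, and let $\mathcal L^*$ be the minimum loss. We use the smoothness and PL assumptions of [8], with $\beta,\mu>0$, and need them only at the current iterate:

$$\mathcal L(W_t+\Delta)\le\mathcal L_t+\langle G,\Delta\rangle_F+\frac\beta2\|\Delta\|_F^2\quad\text{for all }\Delta,\tag{6}$$

$$\|G\|_F^2\ge2\mu(\mathcal L_t-\mathcal L^*).\tag{7}$$

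In particular, it suffices that the PL condition holds on a neighborhood of $W_0$ containing the iterates, as assumed in [8].

**Theorem 3.2.** *Assume (6) and (7), and let $\alpha$ satisfy (2). For either method and every $0<\eta\le 1/(2\beta s^2M^2)$, the update (1) satisfies*

$$\mathcal L_{t+1}-\mathcal L^*\le\big(1-\eta s^2m^2\mu\alpha\big)(\mathcal L_t-\mathcal L^*).\tag{8}$$

*In particular, the following contraction factors hold.*

| Method | Learning rate $\eta$ | Contraction factor |
|---|---|---|
| SDS-LoRA | $1/(2\beta s^2)$ | $1-\mu\alpha/(2\beta)$ |
| LoRA | $m^2/(2\beta s^2M^4)$ | $1-\mu\alpha/(2\beta\kappa^4)$ |
| LoRA | $1/(2\beta s^2M^2)$ | $1-\mu\alpha/(2\beta\kappa^2)$ |

The proof is in Appendix B. The first two rows are exactly [8, Theorem 3.2], at the learning rates chosen in its proof. The third row is stronger. The largest singular value limits the learning rate and the smallest determines the progress on the slowest entry, which together cost a factor $M^2/m^2$.

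### 3.4 Sharpness and Scope

The next two results are not needed for Theorem 3.2. The first shows that no choice of learning rate can improve the one-step decrease guaranteed in the third row by more than a factor of four.

**Proposition 3.3.** *Let $2\le r<\min(d_{\rm in},d_{\rm out})$, $0<\mu\le\beta$, $\kappa\ge1$, and $0<\alpha\le2$. There are a $\beta$-smooth, $\mu$-PL loss and a LoRA iterate with $\mathcal L_t>\mathcal L^*$, condition number $\kappa$, and alignment $\alpha$, such that for every $\eta$ the update (1) satisfies*

$$\mathcal L_{t+1}-\mathcal L^*\ge\Big(1-\frac{2\mu\alpha}{\beta\kappa^2}\Big)(\mathcal L_t-\mathcal L^*).$$

The second concerns the terms omitted from Equation (1).

**Proposition 3.4.**

*(a) Under the hypotheses of Theorem 3.2, suppose that $W_{t+1}=W_t-\eta\tilde G+R$ for some matrix $R$. Then (8) holds with $\|G\|_F\|R\|_F+\frac\beta2\|R\|_F^2$ added to its right side.*

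*(b) If the term $s\Delta B\Delta A$ is retained, there is an instance on which LoRA misses the factor $1-\mu\alpha/(2\beta\kappa^4)$ for every learning rate.*

The proofs are in Appendices C and D. Part (a) quantifies the effect of LoRA's second-order term and of a change of bases in SDS-LoRA. Part (b) shows that the LoRA rate in [8] has to be read as a statement about the update (1).

## 4 Comparison with Related Proofs

The only earlier proof of the two rates that we know of is [8, Appendix B]. The table compares it with ours.

| | Proof in [8] | This proof |
|---|---|---|
| Structure | two lemmas and a final step, each in two cases | one chain for both methods |
| Linear term | singular-value bounds on $\lVert B^\top G\rVert_F$ and $\lVert GA^\top\rVert_F$ | $b_i+a_j\ge m^2n_{ij}$ |
| Quadratic term | triangle inequality, submultiplicativity, $(x+y)^2\le2x^2+2y^2$, and bounds on $\Delta A,\Delta B$ | $\beta h^2\le h$ |
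| Learning rate | optimized for each method | a whole interval at once |
| LoRA's dependence on $\kappa$ | $\kappa^4$ | $\kappa^2$ |

The simplification also explains the better exponent. In our coordinates, the two lemmas of [8] treat each entry as the slowest one in the linear term and as the fastest one in the quadratic term. Using the entry's own step size in both terms saves a factor $\kappa^2$.

One could also reach Equation (8) by adapting the operator argument of [11]. This would require bounding the smoothness constant of the linearized loss in the factors, and replacing their PL constant, which vanishes in the low-rank regime, by an estimate involving $\alpha$. In singular bases these two matrix estimates reduce to the two sides of the scalar inequality (4).

## 5 Conclusion

In the singular bases of their factors, LoRA and SDS-LoRA differ only in the step sizes they assign to the entries of the gradient. Both convergence rates of [8] then follow from one scalar inequality, which also gives the optimal one-step dependence on the condition number.

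**Limitations.** Like the original theorem, Theorem 3.2 concerns the deterministic update (1) and does not cover AdamW. The quantities $\alpha$, $m$, and $M$ belong to the current iterate, so a uniform rate over many steps requires bounds on them along the trajectory. Proposition 3.3 is a lower bound for one step, not for a whole run.

## References

[1] S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *ICML*, 2018. arXiv:1802.06509.

[2] V. Castin, K. Nadjahi, P. Ablin, and G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. In *ICML*, 2026. arXiv:2605.31484.

[3] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[4] E. J. Hu, Y. Shen, P. Wallis, Z. Allen-Zhu, Y. Li, S. Wang, L. Wang, and W. Chen. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

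[5] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016. arXiv:1608.04636.

[6] G. Malinovsky, U. Michieli, H. A. A. K. Hammoud, T. Ceritli, H. Elesedy, M. Ozay, and P. Richtárik. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.

[7] S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.

[8] J. Oh, S. Baik, and K. M. Lee. SDS-LoRA: Overcoming anisotropic gradient scaling in low-rank adaptation. In *NeurIPS*, 2026. arXiv:2606.16454.

[9] G. Olikier, A. Uschmajew, and B. Vandereycken. Gauss–Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897, 2023.

[10] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

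[11] Z. Xu, H. Min, S. Tarmoun, E. Mallada, and R. Vidal. A local Polyak–Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. *TMLR*, 2025. arXiv:2505.11664.

---

# Appendix

The appendix has four parts:

- Appendix A proves Theorem 3.1 on uniform singular values.
- Appendix B proves Theorem 3.2, the main result, and is independent of the other three.
- Appendix C constructs the instance for Proposition 3.3.
- Appendix D proves Proposition 3.4 on the omitted terms.

## A Proof of Theorem 3.1

*Proof.* Put $\rho=\min(a_r/E_A,\,b_r/E_B)$. By Equation (3), and because the Frobenius norm dominates the spectral norm,

$$J=\sum_{i,j}(b_i+a_j)g_{ij}^2\ge a_r\|GV\|_F^2+b_r\|U^\top G\|_F^2\ge\rho J^\star .$$

The test gradient $G=u_rv_r^\top$, which is also the one used in [8], has $J=a_r+b_r$ and $J^\star=E_A+E_B$. Since $a_r\le E_A/r$ and $b_r\le E_B/r$,

$$\rho\le\omega\le\frac{a_r+b_r}{E_A+E_B}\le\frac1r .$$

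The last inequality is strict unless both spectra are uniform, and in that case $\rho=1/r$. This proves the first assertion.

If $r<\min(d_{\rm in},d_{\rm out})$, the gradients $u_{r+1}v_r^\top$ and $u_rv_{r+1}^\top$ have ratios $a_r/E_A$ and $b_r/E_B$. Hence $\omega=\rho$. ∎

The argument also applies when some of the singular values assigned to the given subspaces are zero.

## B Proof of Theorem 3.2

*Proof.* By Equation (3), the step $W_{t+1}-W_t$ has coordinates $-h_{ij}g_{ij}$, where $h_{ij}=\eta s^2(b_i+a_j)$. Equation (4) and the bound on $\eta$ give $0\le\eta s^2m^2n_{ij}\le h_{ij}\le1/\beta$. Therefore

$$
\begin{aligned}
\mathcal L_t-\mathcal L_{t+1}
&\ge\sum_{i,j}\Big(h_{ij}-\frac\beta2h_{ij}^2\Big)g_{ij}^2 &&\text{by smoothness (6)}\\
&\ge\frac12\sum_{i,j}h_{ij}\,g_{ij}^2 &&\text{since }0\le \beta h_{ij}\le1\\
&\ge\frac12\,\eta s^2m^2\alpha\,\|G\|_F^2 &&\text{by }h_{ij}\ge\eta s^2m^2n_{ij}\text{ and (5)}\\
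&\ge\eta s^2m^2\mu\alpha\,(\mathcal L_t-\mathcal L^*) &&\text{by the PL condition (7).}
\end{aligned}
$$

This is Equation (8). The three listed factors follow by substitution, using $m=M=1$ for SDS-LoRA and $\kappa=M/m$ for LoRA. The second learning rate is admissible because $m\le M$. ∎

## C Proof of Proposition 3.3

*Proof.* **Step 1: the instance.** Take $s=1$, $D=\operatorname{diag}(\kappa,1,\dots,1)\in\mathbb R^{r\times r}$, $A=[D\;\;0]$, and $B=\begin{bmatrix}D\\0\end{bmatrix}$. The condition number is $\kappa$, and the standard bases serve as $u_i$ and $v_j$. Let all entries of $G$ vanish except

$$g_{11}=\kappa^{-1},\qquad g_{22}=1,\qquad g_{r+1,r+1}=\sqrt z,\qquad\text{where } z=(1+\kappa^{-2})\Big(\frac2\alpha-1\Big).$$

Then $\sum_{i,j} n_{ij}g_{ij}^2=2(1+\kappa^{-2})=\alpha\|G\|_F^2$, so the alignment is $\alpha$.

Set $c_{11}=\beta$ and $c_{ij}=\mu$ for all other entries, and define

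$$\mathcal L(W)=\frac12\sum_{i,j}c_{ij}\Big((W-W_t)_{ij}+\frac{g_{ij}}{c_{ij}}\Big)^2 .$$

This loss is $\beta$-smooth and $\mu$-PL. It has $\mathcal L^*=0$ and gradient $G$ at $W_t$.

**Step 2: the decrease.** The entries $(2,2)$ and $(r+1,r+1)$ give $\mathcal L_t\ge(1+z)/(2\mu)\ge1/(\mu\alpha)$. By Equation (3), only the entries $(1,1)$ and $(2,2)$ move, with step sizes $2\eta\kappa^2$ and $2\eta$. For every $\eta$,

$$\mathcal L_t-\mathcal L_{t+1}=4\eta-2\eta^2(\beta\kappa^2+\mu)\le\frac{2}{\beta\kappa^2+\mu}\le\frac{2\mu\alpha}{\beta\kappa^2}\,\mathcal L_t .\qquad∎$$

## D Proof of Proposition 3.4

*Proof.* **(a)** Let $\Delta=-\eta\tilde G$. Replacing $\Delta$ by $\Delta+R$ changes the right side of (6) by

$$\langle G+\beta\Delta,R\rangle_F+\frac\beta2\|R\|_F^2 .$$

The matrix $G+\beta\Delta$ has coordinates $(1-\beta h_{ij})g_{ij}$ with $0\le\beta h_{ij}\le1$, so its norm is at most $\|G\|_F$. By Cauchy–Schwarz, the change is at most $\|G\|_F\|R\|_F+\frac\beta2\|R\|_F^2$. The remaining terms are bounded as in Appendix B.

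**(b)** Take $s=1$, $W_0=0$, $A=[I_r\;\;0]$, and $B=\begin{bmatrix}I_r\\0\end{bmatrix}$. Put $Z=BA$ and $\mathcal L(W)=\frac12\|W+Z\|_F^2$. Then $\mu=\beta=\kappa=1$, $\mathcal L^*=0$, $G=2Z$, and $\alpha=2$, so the factor $1-\mu\alpha/(2\beta\kappa^4)$ equals $0$.

A gradient step multiplies both $A$ and $B$ by $1-2\eta$. The exact new weight is thus $(1-2\eta)^2Z$, and for every $\eta$ its loss is

$$\frac r2\big(1+(1-2\eta)^2\big)^2\ge\frac r2>0 .\qquad∎$$
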